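# Exact Training of Topic Models on Neuromorphic Multi-chip Systems with Spike Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Dirichlet allocation (LDA) can be trained by a spiking neural network whose weights are the logarithms of the counts in collapsed Gibbs sampling. That network assumes that spikes arrive at once. On a multi-chip system they do not, so the network must either wait after every token or use stale counts, which biases the samples. We show that neither is necessary. Our network potentiates a synapse when a spike leaves and depresses a synapse when a spike returns, so spikes in flight are counted as data. It preserves the LDA posterior exactly under any delays, reorderings and losses that do not depend on the contents of the spikes. With up to $m$ spikes in flight, its convergence rate per spike is at least $1-o(1)$ times that of its serial version, whenever $m$ is small compared with the total prior mass of the topics and with the serial relaxation time. This holds on every corpus, without a weak-dependence condition. Inside a stable mode with balanced topics, the allowed range of $m$ grows linearly with the corpus size. For documents of bounded length, that order cannot be improved.

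## 1 Introduction

Latent Dirichlet allocation (LDA) (Blei, Ng, and Jordan 2003) is commonly trained by collapsed Gibbs sampling (CGS) (Griffiths and Steyvers 2004). Xiao, Chen, and Zhu (2018) turned CGS into a spiking neural network (SNN), called SpikeCGS, for neuromorphic multi-chip systems (NMSs). The chips of an NMS exchange spikes cheaply but cannot afford to exchange parameters. SpikeCGS respects this constraint because each weight is updated from its own value.

Their analysis leaves out the time that a spike takes to cross between chips. A step of SpikeCGS needs a single winner among all topic neurons, and the next step needs the updated weights. If the topic neurons are on different chips, the system can process only one token per communication delay, however many chips it has. We therefore ask: *can such a network keep many spikes in flight, sample the exact posterior, and make as much progress per spike as if there were no delay?*

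Existing parallel samplers give up part of this goal.

- Distributed versions of CGS use stale counts and are approximate (Asuncion, Smyth, and Welling 2008; Newman et al. 2009). The bias and mixing time of such asynchronous Gibbs samplers have been bounded under Dobrushin-type conditions (De Sa, Olukotun, and Ré 2016; Daskalakis, Dikkala, and Jayanti 2018). Aadit et al. (2026) measure the cost of stale information in multi-chip Ising hardware.
- Terenin, Simpson, and Draper (2020) add a Metropolis correction that needs the sender's proposal probabilities. Their convergence argument assumes a uniform contraction.
- Feng, Hayes, and Yin (2021) simulate a serial chain exactly, with linear speedup under a Lipschitz condition. Each variable waits for sufficient information and reports its decisions to all its neighbors. In collapsed LDA, all tokens are neighbors.
- Partially collapsed samplers (Magnusson et al. 2018) are exact, but synchronize and distribute real-valued topics in every sweep.

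We answer the question positively with *round-trip SpikeLDA* (rt-SpikeLDA). A topic neuron sends out a word and counts it immediately. The spike challenges the current topic of one occurrence of that word. The loser is sent back to its topic neuron and is uncounted on arrival. Spikes in flight then behave as additional draws from the posterior predictive distribution, and the weights are the exact sufficient statistics of this enlarged data set.

Theorem 3.4 proves exactness. Theorem 3.5, the main result, compares the convergence rate under any schedule of bounded lag with the serial rate. We then treat single modes, the limit of the speedup, and delays that depend on the address of a spike.

Several ingredients are borrowed. Without delays, our move is a variant of the word proposal of LightLDA and WarpLDA (Yuan et al. 2015; Chen et al. 2016), with the acceptance rule of Barker (1965). Swaps with simulated data go back to the exchange algorithm (Murray, Ghahramani, and MacKay 2006). Counting unfinished operations resembles escrow transactions (O'Neil 1986) and virtual loss in tree search (Chaslot, Winands, and van den Herik 2008). To our knowledge, exactness under delay and the rate comparison are new.

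## 2 Preliminary of Topic Models

### 2.1 Smoothed LDA and collapsed Gibbs sampling

A corpus has $N$ tokens. Token $i$ is an occurrence of word $w_i\in\{1,\dots,V\}$ in document $d_i$, and word $w$ occurs $N_w\ge1$ times. There are $K\ge2$ topics $\boldsymbol\Phi=(\boldsymbol\phi_z)$ with prior $\mathrm{Dir}(\boldsymbol\varphi)$. The topic proportions of each document have prior $\mathrm{Dir}(\boldsymbol\lambda)$. All hyper-parameters are positive, and $\bar\varphi=\sum_w\varphi_w$.

For assignments $\mathbf Z=(z_i)$, let $C_{w,z}$ and $C_{z,d}$ be the word–topic and topic–document counts, and let $C_{\cdot,z}=\sum_wC_{w,z}$. The posterior of $\mathbf Z$ is $\pi(\mathbf Z)\propto\Psi(\mathbf Z)H(C)$, where

$$
\Psi(\mathbf Z)=\prod_{z,d}\Gamma(C_{z,d}+\lambda_z),\qquad
H(C)=\prod_z\frac{\prod_w\Gamma(C_{w,z}+\varphi_w)}{\Gamma(C_{\cdot,z}+\bar\varphi)}.
$$

A step of CGS picks a token $i$ uniformly and sets $z_i=z$ with probability proportional to

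$$
\frac{C^{\neg i}_{w_i,z}+\varphi_{w_i}}{C^{\neg i}_{\cdot,z}+\bar\varphi}\,a_z,
\qquad a_z=C^{\neg i}_{z,d_i}+\lambda_z. \tag{1}
$$

The superscript $\neg i$ means that token $i$ is left out.

### 2.2 The primitives of SpikeCGS

SpikeCGS stores the three smoothed counts as logarithms $M^\alpha_{zw}$, $M^\beta_{zd}$ and $b_z$. It changes them by

$$
\tau_1(y)=\log(e^y-1)\quad\text{(depression)},\qquad \tau_2(y)=\log(e^y+1)\quad\text{(potentiation)}.
$$

It samples by a race of Poisson neurons: among neurons with rates $e^{u_k}$, neuron $k$ fires first with probability proportional to $e^{u_k}$. We use the same primitives.

## 3 The SNN Algorithm

### 3.1 Network architecture

The weights $\mathbf M^\alpha_{z\cdot}$ and $b_z$ of topic $z$ are stored on a *topic chip*. The weights $\mathbf M^\beta_{\cdot d}$ of document $d$ and the assignments of its tokens are stored on a *document chip*. No weight is duplicated.

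Spike $j$ carries an address $F_j=(z,w)$. Let $J$ be the set of spikes in flight, and put

$$
\tilde C_{w,z}=C_{w,z}+\#\{j\in J:F_j=(z,w)\}.
$$

The network starts with $J=\emptyset$ and maintains

$$
e^{M^\alpha_{zw}}=\tilde C_{w,z}+\varphi_w,\qquad e^{b_z}=\tilde C_{\cdot,z}+\bar\varphi,\qquad e^{M^\beta_{zd}}=C_{z,d}+\lambda_z. \tag{2}
$$

### 3.2 Activation and learning

**Algorithm 1 (rt-SpikeLDA).** Spike $j$ causes three events, each on a single chip.

- **Fire$(j)$.** Choose a topic $z$ uniformly. Its word synapses race with rates $\exp(M^\alpha_{zw}-b_z)$. For the winner $w$, apply $\tau_2$ to $M^\alpha_{zw}$ and $b_z$, and send out $F_j=(z,w)$.
- **Compete$(j)$.** The spike $F_j=(z,w)$ reaches a uniformly chosen occurrence $i$ of $w$. Let $z'=z_i$ and $d=d_i$. Apply $\tau_1$ to $M^\beta_{z'd}$. Race $z$ against $z'$ with rates $\exp M^\beta_{zd}$ and $\exp M^\beta_{z'd}$. Set $z_i$ to the winner, apply $\tau_2$ to $M^\beta_{z_id}$, and send back $F_j=(\text{loser},w)$. If $z=z'$, the state does not change.
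- **Retire$(j)$.** The spike $F_j=(z,w)$ reaches topic $z$. Apply $\tau_1$ to $M^\alpha_{zw}$ and $b_z$.

Compete leaves $\tilde C$ unchanged, so the topic chips need not know when it happens. All three events preserve (2).

**Definition 3.1.** A *schedule* is a fixed sequence of events in which Fire$(1)$, Fire$(2),\dots$ occur in this order, and the events of each spike occur in the order above. A spike may be lost, in which case its remaining events never occur. The schedule has *lag* $m$ if Retire$(j)$ occurs before Fire$(j+m)$ for every $j$.

Random schedules that are independent of the choices made in Algorithm 1 are covered by conditioning. Remark 3 discusses other delays.

Lag 1 gives the *serial chain*, a Markov chain on $\mathbf Z$ whose kernel we denote by $P$.

### 3.3 Exactness under delays

We first define a probabilistic model that includes the spikes.

**Definition 3.2.** Under the law $\Pi$, the pair $(\mathbf Z,\boldsymbol\Phi)$ is drawn from the LDA posterior. Given this pair, $F_1,F_2,\dots$ are independent, and each equals $(z,w)$ with probability $\phi_{zw}/K$. For a finite set $A$, let $\Pi_A$ be the law of $(\mathbf Z,F_A)$, and let $E_A$ be conditional expectation given $(\mathbf Z,F_A)$. Norms and inner products are those of $L^2(\Pi)$.

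At any instant, write the density of the network state $(\mathbf Z,F_J)$ with respect to $\Pi_J$ as $1+h$. Then $\|h\|^2$ is the $\chi^2$-divergence of its law from $\Pi_J$. Let $X_j$ be the Markov operator of Compete$(j)$.

**Lemma 3.3.** (Proof in Appendix A.1) The operator $X_j$ is a positive semidefinite contraction, and it commutes with $E_A$ whenever $j\in A$. Fire$(j)$ leaves $h$ unchanged, Compete$(j)$ replaces it by $X_jh$, and Retire$(j)$ replaces it by $E_{J\setminus j}h$.

**Theorem 3.4.** (Proof in Appendix A.1) Under every schedule, $\|h\|$ never increases. If $\mathbf Z\sim\pi$ initially, then $(\mathbf Z,F_J)\sim\Pi_J$ at every instant, and in particular $\mathbf Z\sim\pi$. In that case, independent draws $\boldsymbol\phi_z\sim\mathrm{Dir}(\exp\mathbf M^\alpha_{z\cdot})$ at any instant give $(\mathbf Z,\boldsymbol\Phi)$ the exact posterior law.

### 3.4 Convergence speed

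By Lemma 3.3, $P=E_\emptyset X_jE_\emptyset$ is reversible and positive semidefinite. It is irreducible, since every change of one assignment has positive probability. Let $\gamma>0$ be its spectral gap, and define its relaxation time by

$$
T_0=\frac1{1-(1-\gamma)^2}\in\Big[\frac1{2\gamma},\frac1\gamma\Big].
$$

For the worst initial law, $n$ serial steps multiply the $\chi^2$-divergence from $\pi$ by exactly $(1-1/T_0)^n$. This is the benchmark.

**Theorem 3.5.** (Proof in Appendix A.2) Take any corpus, any hyper-parameters and any schedule of lag $m$. Let $\nu_n$ be the law of $\mathbf Z$ just before Fire$(n+1)$. Then

$$
\chi^2(\nu_n\|\pi)\le e^{1-n/T}\,\chi^2(\nu_0\|\pi),
$$

where

$$
T=e^{8x}\big[(1+5\sqrt x)^2\,T_0+5m\big],\qquad x=\frac{m}{K\bar\varphi}. \tag{3}
$$

In particular, the network converges to the exact posterior for every finite lag, and $T=(1+o(1))T_0$ when $m=o(\min\{K\bar\varphi,T_0\})$.

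The serial chain completes one spike per round trip, whereas lag $m$ allows about $m$. When latency is the bottleneck, the theorem therefore gives a speedup of $(1-o(1))m$.

The proof has three steps. First, given the assignments, the squared correlation of one spike with any function of the other spikes is at most $1/(K\bar\varphi)$. Second, the part of $h$ that depends on the spikes is therefore bounded by the decrease of $\|h\|^2$ over nearby events. Third, the part that depends only on $\mathbf Z$ follows the serial chain, up to errors controlled by the same decrease. No step bounds the influence of one token on another.

An LDA posterior may have several modes, and one often cares about convergence within one of them. There the prior mass $\bar\varphi$ can be replaced by the size of the smallest topic.

**Corollary 3.6.** (Proof in Appendix A.3) Let $G$ be a set of assignments connected by changes of one token, and let $\pi_G=\pi(\cdot\mid G)$. Put

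$$
B=\bar\varphi+\min_{\mathbf Z\in G}\min_zC_{\cdot,z},\qquad
\varepsilon_G=\sum_{\mathbf Z\in G}\pi_G(\mathbf Z)P(\mathbf Z,G^c).
$$

Define $T_G$ by (3), with $x=m/(KB)$ and with $T_0$ the relaxation time of the serial chain that rejects moves out of $G$. If $\nu_0\le\omega\pi_G$, then under any schedule of lag $m$, Algorithm 1 satisfies

$$
\|\nu_n-\pi_G\|_{\mathrm{TV}}\le\sqrt\omega\,e^{-n/(2T_G)}+n\omega\varepsilon_G .
$$

If every topic holds $\Omega(N/K)$ tokens throughout $G$, then $x=O(m/N)$.

#### Remark 1: Locality

Every weight is updated from its own value, and chips exchange only addresses. The rates $\exp(M^\alpha_{zw}-b_z)$ sum to one for each topic. Thus, if all word synapses run freely as Poisson sources, the firing times do not depend on the state, and the firing topic is uniform. No inhibition between topic chips is needed. Beyond SpikeCGS, the hardware must drive synapses from topic to word and route a spike to a random occurrence of its word.

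#### Remark 2: Scalability

The next result relates the serial chain to CGS and limits the possible speedup. A *batch* of size $m$ fires $m$ spikes, lets them all compete, and then retires them all. Repeating batches gives a schedule of lag $m$.

**Proposition 3.7.** (Proof in Appendix A.4) Let the priors be symmetric, with entries $\lambda$ and $\varphi$, and let documents have length at most $L$. Let $\gamma_{\rm CGS}$ be the spectral gap of CGS, and put

$$
c=\frac{\lambda\min\{1,K\varphi\}}{K(L+2\lambda)(1+\varphi)},\qquad \kappa=(1+L/\lambda)^L .
$$

1. $N/4\le T_0\le1/(c\,\gamma_{\rm CGS})$.
2. For every $m$, the kernel of one batch has spectral gap at most $(\kappa/c)N\gamma$.

The constants are pessimistic, but depend on neither $N$ nor $V$. For fixed $K,L,\lambda,\varphi$, a batch of any size is worth $O(N)$ serial steps, so linear speedup fails when $m\gg N$. On corpora with $N=O(V)$, the threshold $K\bar\varphi$ in Theorem 3.5 therefore has the best possible order.

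For a sense of scale, take the PubMed corpus used by Xiao, Chen, and Zhu, with $V\approx1.41\times10^5$ and $N\approx7.4\times10^8$. Let $K=1000$ and $\varphi=0.01$. Then (3) and part 1 give $T\le1.3\,T_0$ for $m=10^3$ and $T\le2.2\,T_0$ for $m=10^4$.

#### Remark 3: Delays that depend on the address

Physical delays may depend on the source and destination of a spike. If the chips share a clock and delays are at most $r$ ticks, time stamps remove this dependence. Fire one spike per tick, taking its topic from a shared random sequence. Execute its other two events exactly $r$ and $2r$ ticks later. This is a fixed schedule of lag $2r+1$, even if the physical delays are adversarial, and no chip stalls.

Without a clock, we can identify the stationary law for exponential delays.

**Proposition 3.8.** (Proof in Appendix A.5) Let each topic fire at Poisson rate $\mu$, with the target token chosen at firing. Let trips from topic $z$ to token $i$, and from token $i$ to topic $z$, take independent exponential times with means $\delta^+_{zi}$ and $\delta^-_{zi}$. Put

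$$
\delta_{zw}=\frac1{N_w}\sum_{i:w_i=w}(\delta^+_{zi}+\delta^-_{zi}).
$$

Then the law of $\mathbf Z$ converges to the law proportional to

$$
\pi(\mathbf Z)\;\mathbb E_\Pi\Big[\exp\Big(\mu\sum_{z,w}\delta_{zw}\phi_{zw}\Big)\,\Big|\,\mathbf Z\Big].
$$

This law equals $\pi$ whenever $\delta_{zw}$ does not depend on $w$.

In this model a slow topic chip causes no bias. Bias can arise only if some words have longer mean round trips than others.

## 4 An Exact Example

Take two documents, each with one token, and let the two words differ. Set $K=V=2$ and $\varphi=1$, with symmetric $\boldsymbol\lambda$. The posterior probability that the tokens share a topic is $2/5$.

The table gives exact transition probabilities for one round in which two updates overlap. In the first row, both tokens are removed and then resampled simultaneously. In the second, two word proposals are drawn from the same counts. The third is Algorithm 1 with batches of size two.

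| Rule | shared → different | different → shared | stationary probability of sharing |
|---|---|---|---|
| SpikeCGS, overlapped | 1/2 | 1/2 | 1/2 |
| Word proposals, spikes in flight not counted | 3/8 | 19/72 | 19/46 |
| rt-SpikeLDA | 37/96 | 37/144 | **2/5** |

The last two rules differ only in whether the first spike is counted before the second is drawn.

## 5 Conclusions and Future Work

Counting spikes in flight as data makes a spiking LDA sampler exact under delay. Over a wide range of lags, the delay has a vanishing cost per spike.

Like SpikeCGS, the algorithm stores all assignments and needs exact counts. Its sharp guarantee is relative to the serial word-proposal chain; the comparison with CGS loses the constant in Proposition 3.7. A delay-tolerant version of the full Gibbs update, and measurements on hardware, are left for future work.

## A Proofs of the Theoretical Results

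### A.1 Proofs of Lemma 3.3 and Theorem 3.4

By Dirichlet conjugacy,

$$
\Pi_J(\mathbf Z,F_J)\propto\Psi(\mathbf Z)H(\tilde C). \tag{4}
$$

Given $(\mathbf Z,F_J)$, the topics are independent, and $\boldsymbol\phi_z$ is Dirichlet with parameters $(\tilde C_{w,z}+\varphi_w)_w$.

*Fire.* By (2), the new spike has exactly its conditional law under $\Pi$ given $(\mathbf Z,F_J)$. The density is therefore unchanged.

*Retire.* This event discards $F_j$. The density of a marginal is the conditional expectation of the joint density.

*Compete.* Let $F_j=(z,w)$, and let token $i$ have word $w$ and topic $z'$. Swapping $z$ and $z'$ between the spike and the token is an involution. It preserves $\tilde C$ and multiplies $\Psi$ by $a_z/a_{z'}$, with $a$ as in (1). The algorithm makes the swap with probability $a_z/(a_z+a_{z'})$. So, given $i$, it resamples the state from (4) within the orbit of the involution. Such a resampling is an orthogonal projection.

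The set of states in which $F_j$ carries word $w$ is invariant. On that set, $X_j$ is the average of $N_w$ such projections. Hence $X_j$ is self-adjoint and $0\le X_j\le I$. This argument applies to every finite $J$ containing $j$.

If $j\in A$, then $X_j$ maps the range of $E_A$ into itself. Being self-adjoint, it commutes with $E_A$. This proves the lemma.

All three maps on $h$ are linear contractions. So $\|h\|$ never increases, and $h=0$ is preserved. The last claim of Theorem 3.4 follows from the conditional law of $\boldsymbol\Phi$ above. ∎

### A.2 Proof of Theorem 3.5

Put $\rho=1/(K(\bar\varphi+1))$. Since $K\ge2$, we have $\rho<1/2$ and $(1-k\rho)^{-1}\le1+k/(K\bar\varphi)$ for $k=1,2$. Therefore

$$
\rho m\le x,\qquad(1-\rho)^{-m}\le e^x,\qquad(1-2\rho)^{-m}\le e^{2x}. \tag{5}
$$

For a function $h$ of $(\mathbf Z,F_J)$ and for $j\in J$, measure the dependence of $h$ on spike $j$ by

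$$
r_j=\|h-E_{J\setminus j}h\|.
$$

#### Step 1: One spike reveals little about the others

**Lemma A.1.** If $j\in J$ and $A\subseteq J\setminus j$, then

$$
\|E_{A\cup j}h-E_Ah\|\le r_j+\sqrt\rho\,\|h-E_Ah\|. \tag{6}
$$

If $|J\setminus A|=2$, then $\sqrt\rho$ may be replaced by $\rho$.

*Proof.* Let a bar over a function denote conditional expectation given $(\mathbf Z,F_A,\boldsymbol\Phi)$. Suppose that $u$ depends on $(\mathbf Z,F_A)$ and one further spike, and that $E_Au=0$. We claim that

$$
\|\bar u\|^2\le\rho\|u\|^2. \tag{7}
$$

Condition on $(\mathbf Z,F_A)$. The topics are independent Dirichlet vectors, with means $\hat{\boldsymbol\phi}_z$ and total parameters $B_z\ge\bar\varphi$. The variable $\bar u=K^{-1}\sum_{z,w}u(z,w)\phi_{zw}$ has mean zero. The Dirichlet covariance formula gives

$$
E_A\bar u^2=\frac1{K^2}\sum_z\frac{\mathrm{Var}_{w\sim\hat{\boldsymbol\phi}_z}u(z,w)}{B_z+1}
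\le\frac\rho K\sum_{z,w}\hat\phi_{zw}u(z,w)^2=\rho\,E_Au^2 .
$$

This proves (7).

Now take $f=E_{J\setminus j}h-E_Ah$ and $u=E_{A\cup j}f$. The functions $f$ and $u$ are conditionally independent given $(\mathbf Z,F_A,\boldsymbol\Phi)$. Hence

$$
\|u\|^2=\langle f,u\rangle=\langle\bar f,\bar u\rangle\le\sqrt\rho\,\|\bar f\|\,\|u\|.
$$

Thus $\|u\|\le\sqrt\rho\|f\|$. If $|J\setminus A|=2$, then (7) also applies to $f$, and $\|u\|\le\rho\|f\|$. The lemma follows from $\|f\|\le\|h-E_Ah\|$ and

$$
E_{A\cup j}h-E_Ah=E_{A\cup j}(h-E_{J\setminus j}h)+u. \qquad∎
$$

#### Step 2: The part of $h$ that depends on the spikes

Let $U_n$ be the value of $\|h\|^2$ just before Fire$(n)$. This sequence is non-increasing. Call a spike in flight *outbound* before it competes and *returning* afterwards.

**Lemma A.2.** Consider an instant between Fire$(k)$ and Fire$(k+1)$, with $k\ge m$. Put $\Delta=U_{k-m+1}-U_{k+m}$. At that instant:

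(a) every outbound spike $j$ has $r_j^2\le2x^2e^{4x}\Delta/m$;

(b) $\|h-E_\emptyset h\|^2\le e^{8x}\Delta$.

*Proof.* The lag condition gives $J\subseteq\{k-m+1,\dots,k\}$.

(a) Follow $r_j$ from Fire$(j)$, where it is zero, to the given instant.

- Firing another spike leaves $h$ unchanged and enlarges $J\setminus j$. It cannot increase $r_j$.
- Compete$(l)$ with $l\ne j$ cannot increase $r_j$, because $X_l$ is a contraction that commutes with $E_{J\setminus j}$.
- At Retire$(l)$, put $A=J\setminus\{j,l\}$. The new function is $h'=E_{A\cup j}h$, and the new value is $r_j'=\|h'-E_Ah\|$.

In the last case, the second form of Lemma A.1 gives $r_j'\le r_j+\rho(\|h-h'\|+r_j')$. That is,

$$
r_j'\le\frac{r_j+\rho\|h-h'\|}{1-\rho}.
$$

Only spikes $l$ with $|l-j|<m$ can retire in this period, so there are fewer than $2m$ retirements. Each is an orthogonal projection, so $\|h-h'\|^2=\|h\|^2-\|h'\|^2$. These decreases sum to at most $\Delta$. By Cauchy–Schwarz,

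$$
r_j\le\rho(1-\rho)^{-2m}\sqrt{2m\Delta},
$$

and (5) gives (a).

(b) Let $Q$ and $O$ be the sets of outbound and returning spikes at the given instant. Keep $O$ fixed. From that instant until just before Fire$(k+m)$, follow

$$
R=\|h-E_Ah\|^2=\|h\|^2-\|E_Ah\|^2,\qquad A=J\setminus O,
$$

where $h$ and $J$ take their current values. Initially $A=Q$. At the end all spikes of $O$ have retired, so $R=0$.

- At Fire$(l)$, $R$ decreases by $\|E_{A\cup l}h-E_Ah\|^2$. Since $r_l=0$, this is at most $\rho R$ by (6).
- At Compete$(l)$ we have $l\in A$, so $E_Ah$ becomes $X_lE_Ah$.
- At Retire$(l)$, $E_Ah$ becomes $E_{A\setminus l}h$.

In the last two cases $\|E_Ah\|$ does not increase, so $R$ decreases by no more than $\|h\|^2$ does. There are fewer than $m$ firings. Hence $0\ge(1-\rho)^mR_{\rm initial}-\Delta$, and at the given instant

$$
\|h-E_Qh\|^2\le e^x\Delta. \tag{8}
$$

It remains to remove the conditioning on $Q$. List its elements as $j_1,\dots,j_q$, where $q\le m$, and put $R_s=\|h-E_{\{j_1,\dots,j_s\}}h\|^2$. Orthogonality and (6) give

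$$
R_{s-1}-R_s\le2r_{j_s}^2+2\rho R_{s-1}.
$$

Iterating, and then using (5), (8) and part (a), we obtain

$$
R_0\le(1-2\rho)^{-m}\Big(R_q+2\sum_sr_{j_s}^2\Big)\le e^{2x}(e^x+4x^2e^{4x})\Delta\le e^{8x}\Delta .
$$

The last step uses $1+4x^2\le e^{2x}$. ∎

#### Step 3: Comparison with the serial chain

Fix $n\ge1$, and let $\mathcal I$ be the set of spikes that compete after Fire$(n+m)$. For $j\in\mathcal I$, Compete$(j)$ lies between Fire$(k)$ and Fire$(k+1)$ for some $k$ with $\max\{j,n+m\}\le k<j+m$. So the bounds of Lemma A.2 hold just before this event with $\Delta$ replaced by

$$
\Delta_j=U_{\max\{n,j-m\}}-U_{j+2m}.
$$

Each difference $U_l-U_{l+1}$ with $l\ge n$ contributes to at most $3m$ of the $\Delta_j$. Therefore

$$
\sum_{j\in\mathcal I}\Delta_j\le3mU_n. \tag{9}
$$

Let $h_j$ be the value of $h$ just before Compete$(j)$, and put

$$
g_j=E_\emptyset h_j,\qquad\xi_j=E_{\{j\}}h_j-g_j .
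$$

Inequality (6) with $A=\emptyset$, together with Lemma A.2, gives

$$
\|\xi_j\|\le\big(\sqrt2\,xe^{2x}+\sqrt x\,e^{4x}\big)\sqrt{\Delta_j/m}.
$$

We have $\sqrt{2x}\,e^{-2x}\le(2e)^{-1/2}$ and $\sqrt3\,(1+(2e)^{-1/2})<5/2$. Thus (9) yields

$$
\sum_{j\in\mathcal I}\|\xi_j\|^2\le\eta^2U_n,\qquad\eta=\tfrac52\sqrt x\,e^{4x}. \tag{10}
$$

By Lemma 3.3, $E_\emptyset h$ changes only at Compete events. Since $X_j$ commutes with $E_{\{j\}}$, its value after Compete$(j)$ is $g_j'=E_\emptyset X_j(g_j+\xi_j)$. Define

$$
[f]_j^2=\|f\|^2-\|E_\emptyset X_jf\|^2 .
$$

This is a positive semidefinite quadratic form, so $[\cdot]_j$ is a seminorm, and $[f]_j\le\|f\|$. The function $g_j$ depends only on $\mathbf Z$, has mean zero, and is orthogonal to $\xi_j$. Hence

$$
[g_j]_j^2=\|g_j\|^2-\|Pg_j\|^2\ge\frac{\|g_j\|^2}{T_0},\qquad
[g_j+\xi_j]_j^2=\|g_j\|^2-\|g_j'\|^2+\|\xi_j\|^2 .
$$

Taken in the order of the Compete events, the differences $\|g_j\|^2-\|g_j'\|^2$ telescope, and their partial sums are at most $U_n$. The triangle inequality for $[\cdot]_j$, Minkowski's inequality and (10) now give

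$$
\Big(\frac1{T_0}\sum_{j\in\mathcal I}\|g_j\|^2\Big)^{1/2}
\le\big(\sqrt{1+\eta^2}+\eta\big)\sqrt{U_n}
\le e^{4x}(1+5\sqrt x)\sqrt{U_n}. \tag{11}
$$

Every $j\ge n+m$ belongs to $\mathcal I$ and competes before Fire$(j+m)$. By Lemma A.2(b),

$$
U_{j+m}\le\|h_j\|^2\le\|g_j\|^2+e^{8x}\Delta_j .
$$

Sum over these $j$ using (9) and (11), and bound each of $U_n,\dots,U_{n+2m-1}$ by $U_n$. We get

$$
S_n:=\sum_{l\ge n}U_l\le TU_n\qquad\text{for every }n\ge1 .
$$

A standard argument turns this into exponential decay; see Komornik (1994) for its continuous form. First, $S_{n+1}=S_n-U_n\le e^{-1/T}S_n$. Let $t=\lceil T\rceil$. For $n\ge t-1$, monotonicity gives

$$
t\,U_{n+1}\le S_{n+2-t}\le e^{-(n+1-t)/T}\,TU_1 .
$$

Thus $U_{n+1}\le e^{1-n/T}U_1$. For $n<t-1$ this bound is trivial. Finally, $U_1=\chi^2(\nu_0\|\pi)$, and $\chi^2(\nu_n\|\pi)\le U_{n+1}$ because $E_\emptyset$ is a contraction. ∎

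### A.3 Proof of Corollary 3.6

For the analysis only, modify Compete so that it refuses any swap that takes $\mathbf Z$ out of $G$. Replace $\Pi$ by $\Pi(\cdot\mid\mathbf Z\in G)$. The conditional law of $(\boldsymbol\Phi,F_1,F_2,\dots)$ given $\mathbf Z$ is unchanged. The proof of Lemma 3.3 applies with each orbit intersected with $\{\mathbf Z\in G\}$.

In Lemma A.1 we now have $B_z\ge B$. So Appendix A.2 holds with $B$ in place of $\bar\varphi$. Since $\chi^2(\nu_0\|\pi_G)\le\omega$, the law of $\mathbf Z$ in the modified process is within

$$
\tfrac12\big(\omega e^{1-n/T_G}\big)^{1/2}\le\sqrt\omega\,e^{-n/(2T_G)}
$$

of $\pi_G$ in total variation.

The maps in Lemma 3.3 are Markov operators, so $1+h\le\omega$ at all times in the modified process. Each Compete event therefore refuses a swap with probability at most $\omega\varepsilon_G$. At most $n$ such events precede Fire$(n+1)$. Couple the modified and original processes until the first refusal, and apply a union bound. ∎

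### A.4 Proof of Proposition 3.7

For a kernel $P'$ that is reversible with respect to $\pi$, write $\mathcal E_{P'}(g)=\langle g,(I-P')g\rangle$.

*Part 1.* By symmetry, the variances of the indicators $\mathbb I(z_i=z)$ sum to $N(1-1/K)\ge N/2$. Their Dirichlet forms $\mathcal E_P$ sum to the probability that a stationary step changes $\mathbf Z$, which is at most one. Hence $\gamma\le2/N$ and $T_0\ge N/4$.

Let $\mathbf Z'$ be obtained from $\mathbf Z$ by moving token $i$, with word $w$, from $z'$ to $z\ne z'$. Let $p_k$ be the fraction in (1) for topic $k$. Then

$$
\frac{P(\mathbf Z,\mathbf Z')}{P_{\rm CGS}(\mathbf Z,\mathbf Z')}
=\frac N{KN_w}\cdot\frac{\sum_kp_ka_k}{a_z+a_{z'}}
\ge\frac N{KN_w}\cdot\frac\lambda{L+2\lambda}\cdot\frac{N_w-1+K\varphi}{N+V\varphi}\ge c,
$$

where the last step uses $V\le N$. Thus $\mathcal E_P\ge c\,\mathcal E_{P_{\rm CGS}}$, and $T_0\le1/\gamma\le1/(c\gamma_{\rm CGS})$.

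*Part 2.* Let $P_m$ be the kernel of a batch. By Appendix A.1, a batch can be generated by drawing $\boldsymbol\Phi$ given $\mathbf Z$ and then applying a kernel $P_{\boldsymbol\Phi}$ a total of $m$ times. This kernel draws a spike with probabilities $\phi_{zw}/K$ and lets it compete.

Swaps preserve $\prod_{z,w}\phi_{zw}^{\tilde C_{w,z}}$. So the argument of Appendix A.1 shows that $P_{\boldsymbol\Phi}$ is reversible and positive semidefinite for the law of $\mathbf Z$ given $\boldsymbol\Phi$. It follows that $P_m$ is reversible and

$$
\mathcal E_{P_m}(g)\le\mathbb E\,\mathrm{Var}(g\mid\boldsymbol\Phi).
$$

We use the Efron–Stein inequality with the Holley–Stroock perturbation bound. If a law has a density with respect to a product law whose maximum is at most $\kappa$ times its minimum, then

$$
\mathrm{Var}(g)\le\kappa\sum_i\mathbb E\,\mathrm{Var}(g\mid\text{all coordinates except }i).
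$$

Given $\boldsymbol\Phi$, the documents are independent. Within a document, the assignments have a product law reweighted by at most $L$ factors, one per token, each in $[\lambda,\lambda+L]$. Apply the inequality across documents with constant one, and then within each document with constant $\kappa$. This gives

$$
\mathbb E\,\mathrm{Var}(g\mid\boldsymbol\Phi)
\le\kappa\sum_i\mathbb E\,\mathrm{Var}(g\mid\mathbf Z^{\neg i},\boldsymbol\Phi)
\le\kappa\sum_i\mathbb E\,\mathrm{Var}(g\mid\mathbf Z^{\neg i})
=\kappa N\,\mathcal E_{P_{\rm CGS}}(g).
$$

By part 1, the right side is at most $(\kappa/c)N\,\mathcal E_P(g)$. Minimize over $g$ of unit variance. ∎

### A.5 Proof of Proposition 3.8

We verify partial balance, as for a queueing network (Kelly 1979). Let $n^+_{zi}$ count the spikes traveling from topic $z$ to token $i$, and let $n^-_{zi}$ count those traveling from $i$ to $z$. Give the state $(\mathbf Z,n^+,n^-)$ the weight

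$$
\Omega=\Psi(\mathbf Z)H(\tilde C)\prod_{z,i,\pm}\frac{(\mu\delta^\pm_{zi}/N_{w_i})^{n^\pm_{zi}}}{n^\pm_{zi}!}.
$$

Fix a state and a pair $(z,i)$. Put $w=w_i$ and $z'=z_i$. Adding one to $\tilde C_{w,z}$ multiplies $H$ by $p=(\tilde C_{w,z}+\varphi_w)/(\tilde C_{\cdot,z}+\bar\varphi)$. The flows out of and into the state match in three pairs.

1. The flow out by firing $(z,i)$ is $\Omega\mu p/N_w$. The flow in by retiring $(z,i)$ is the same:
$$
\Omega\,p\,\frac{\mu\delta^-_{zi}/N_w}{n^-_{zi}+1}\cdot\frac{n^-_{zi}+1}{\delta^-_{zi}}=\frac{\Omega\mu p}{N_w}.
$$
2. The flow out by a competition of $(z,i)$ is $\Omega n^+_{zi}/\delta^+_{zi}$. So is the flow in by firing $(z,i)$, because the firing rate cancels the ratio of the $H$ factors and the factor $\mu/N_w$.
3. The flow out by retiring $(z,i)$ is $\Omega n^-_{zi}/\delta^-_{zi}$. It is matched by competitions at token $i$ with loser $z$. If $z\ne z'$, the loser was either the challenger or the incumbent. These two predecessor states contribute
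$$
\frac{\Omega n^-_{zi}}{\delta^-_{zi}}\Big(1+\frac{a_z}{a_{z'}}\Big)\frac{a_{z'}}{a_z+a_{z'}}=\frac{\Omega n^-_{zi}}{\delta^-_{zi}}.
$$
If $z=z'$, a single predecessor contributes the same amount.

Hence $\Omega$ solves the balance equations. By conjugacy,

$$
\frac{H(\tilde C)}{H(C)}=\mathbb E_\Pi\Big[\prod_{z,i}\phi_{zw_i}^{\,n^+_{zi}+n^-_{zi}}\,\Big|\,\mathbf Z\Big].
$$

Summing the exponential series over $n^+$ and $n^-$ gives the stated marginal and shows that $\Omega$ is summable.

The chain is irreducible. It is non-explosive, because spikes fire at total rate $K\mu$ and each causes three events. It therefore converges to the normalization of $\Omega$. If $\delta_{zw}$ does not depend on $w$, the exponent in the marginal is constant, since $\sum_w\phi_{zw}=1$. ∎
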